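# The Matrix Mechanism for Every Convex Loss: Global Convergence of Multiplicative Updates to the Optimal Private Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal matrix mechanism is computed by a fixed-point iteration $v\leftarrow\phi(v)$, which Rush recently proved globally convergent. That iteration optimizes only over Gaussian noise, and only for squared error. We remove both restrictions. The nuclear norm in its potential is the ground state energy of a harmonic oscillator, and we replace the oscillator by the Schrödinger operator of an arbitrary coercive convex loss. We prove that the iteration still ascends to a global maximizer, at rate $O(1/k)$.

We then show that, as the number of attributes released grows, the maximum is exactly the least loss attainable by *any* $(\varepsilon,\delta)$-differentially private mechanism. This holds for all privacy parameters whose Gaussian noise multiplier is at least one. For Lipschitz losses, including all norms, polynomially many attributes suffice, and a mechanism within $\eta$ of the optimum runs in polynomial time. Gaussian noise is optimal if and only if the loss is quadratic. These results rest on one new inequality: the ground state energy is convex in the fourth roots of the weights $v_i$.

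## 1 The Problem and its History

We ask how accurately a linear workload can be released under differential privacy when accuracy is measured by a general convex loss. Fix a workload $A\in\mathbb R^{d\times N}$ of rank $d$ with no zero column. (If some queries are redundant, work in the column span, which amounts to requiring consistent answers.) Fix a convex loss $L:\mathbb R^d\to[0,\infty)$ with $L(0)=0$ and $L(z)\to\infty$ as $|z|\to\infty$. The loss need not be smooth or symmetric.

The data is a matrix $X\in\mathbb R^{N\times m}$, with one row for each record type and one column for each of $m$ bounded attributes. Two datasets are *neighbors* if they differ in a single row, by at most $m^{-1/2}$ in each entry. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all neighbors and all events $S$. We want to determine

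$$
\mathrm{opt}_m=\inf_{\mathcal M}\ \sup_X\ \frac1m\sum_{j=1}^m\mathbb E\,L\big((\mathcal M(X)-AX)_j\big),
$$

where $j$ indexes columns and the infimum runs over all $(\varepsilon,\delta)$-private mechanisms.

Let $\Phi$ be the standard normal distribution function, and put

$$
\delta_\varepsilon(\mu)=\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\,\Phi(-\mu/2-\varepsilon/\mu).
$$

This is the least $\delta$ for which $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ satisfy the privacy inequality [BW18]. The *noise multiplier* $\sigma$ is defined by $\delta_\varepsilon(1/\sigma)=\delta$. We assume $\sigma\ge1$, which holds for any $\varepsilon\ge0$ once $\delta>0$ is small enough. Write $a_i=\sigma Ae_i$ and $\partial_i=a_i\cdot\nabla$.

The matrix mechanism [LMH+15] adds an independent copy of one Gaussian vector to each column of $AX$. For $L(z)=|z|^2$, the best covariance is found by maximizing

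$$
2\operatorname{Tr}\big((D_v^{1/2}MD_v^{1/2})^{1/2}\big)-\sum_iv_i,\qquad M=\sigma^2A^\top A,\quad D_v=\operatorname{diag}(v). \tag{1}
$$

Denisov et al. [DMR+22] introduced a multiplicative iteration for (1) and proved that it converges locally. Rush [Rus26] proved global convergence using the variational formula for the nuclear norm. Rates for closely related iterations appear in [BRT23, Zha22].

Less is known about general mechanisms. On large datasets, Gaussian noise is optimal for $\ell_2$ error up to a factor $O(\sqrt{\log(1/\delta)})$ [ENU20], and for $\ell_p$ error with $p\ge2$ up to a further factor depending on $p$ [NT24]. For maximum error it can lose an unbounded factor [DK22, GKM21].

Exact results have concerned restricted problems. Dong, Su and Zhang [DSZ21] treat squared error for a class of log-concave additive noises. Farokhi and Sandberg [FS19] minimize a fixed weighted trace of the Fisher information and obtain a Schrödinger equation. Closest to us, Alghamdi et al. [AAC+23] show that a Schrödinger ground state is the optimal noise for a *scalar* mechanism composed many times at small sensitivity.

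We take the link with ground states from these last two papers. For a probability measure $\nu$ on $\mathbb R^d$, define the Fisher information along $a_i$ by

$$
I_i(\nu)=\sup_{h\in C_c^\infty}\int(2\partial_ih-h^2)\,d\nu .
$$

For $v\in\mathbb R_+^N$, with the convention $0\cdot\infty=0$, set

$$
\lambda(v)=\inf_\nu\Big\{\int L\,d\nu+\sum_iv_iI_i(\nu)\Big\},\qquad J(v)=\lambda(v)-\sum_iv_i,\qquad J^*=\sup_{v\ge0}J(v). \tag{2}
$$

For $v>0$, the number $\lambda(v)$ is the lowest eigenvalue of $H_v=-4\sum_iv_i\partial_i^2+L$. The update we study is

$$
v^{(k+1)}=\phi(v^{(k)}),\qquad \phi_i(v)=v_i\,\frac{\partial\lambda}{\partial v_i}(v). \tag{3}
$$

When $L(z)=|z|^2$, the operator $H_v$ is a harmonic oscillator and $\lambda(v)=2\operatorname{Tr}\big((\sum_iv_ia_ia_i^\top)^{1/2}\big)$. In that case $J$ is exactly (1), and (3) is exactly the iteration of [DMR+22, Rus26].

We prove that, for every workload and every such loss,

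$$
\lim_{k\to\infty}J(v^{(k)})\;=\;J^*\;=\;\lim_{m\to\infty}\mathrm{opt}_m .
$$

The first equality is Theorem 2 and the second is Theorem 3. For Lipschitz losses, Theorems 3 and 4 give a polynomial rate in $m$ and a polynomial-time mechanism. All three use Theorem 1, which takes the place of the nuclear norm formula.

## 2 Theoretical Analysis

### 2.1 Basic Properties

We use the following standard facts about Fisher information. Each $I_i$ is weakly lower semicontinuous, does not increase under convolution, and is divided by $t^2$ when $\nu$ is dilated by $t$. All the $I_i(\nu)$ are finite exactly when $\nu$ has a density $\psi^2$ with $0\le\psi\in H^1$, and then $I_i(\nu)=4\int(\partial_i\psi)^2$.

For $v>0$, the eigenvalue $\lambda(v)$ is simple, isolated and real analytic in $v$ [RS78, Chs. XII–XIII]. Its normalized eigenfunction $\psi_v$, the *ground state*, is positive and $C^2$, and it is log-concave [BL76]. First-order perturbation theory gives

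$$
\phi_i(v)=v_iI_i(\psi_v^2)>0,\qquad \lambda(v)=\int L\psi_v^2+\sum_i\phi_i(v). \tag{4}
$$

**Definition 1 (Regular instance).** An instance is *regular* with parameter $\kappa\ge1$ if $L$ is $\kappa$-Lipschitz, $L(z)\ge|z|/\kappa-\kappa$, and $|a_i|\le\kappa$ for all $i$. Given an accuracy $\eta\in(0,1)$, we write $\mathrm{poly}$ for any quantity bounded by a polynomial in $N,\kappa,1/\eta$ whose coefficients depend only on $(\varepsilon,\delta)$.

Every instance whose loss is a norm is regular for some $\kappa$. A general $L$ is the increasing limit of the convex losses $L_n(z)=\min_y\{L(y)+n|z-y|\}$, each of which gives a regular instance.

**Lemma 1 (The potential).**

1. The function $\lambda$ is concave, nondecreasing and continuous on $\mathbb R_+^N$, and $J$ attains its maximum.
2. We have $J^*=\inf\{\int L\,d\nu: I_i(\nu)\le1\text{ for all }i\}$. The infimum is approached by ground state densities with all $I_i<1$.
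3. The energies $\lambda_n(v)$ of the losses $L_n$ increase to $\lambda(v)$.

*Proof.* (1) Fix a bounded random vector $Y$ with all $I_i(Y)\le1/2$. If $Z\sim\nu$ is independent of $Y$, then $(1-\theta)Z+\theta Y$ has loss at most $(1-\theta)\int L\,d\nu+\theta\,\mathbb EL(Y)$. Its $i$-th Fisher information is finite and at most $(1-\theta)^{-2}I_i(\nu)$. Letting $\theta\to0$ shows that the infimum in (2) may be restricted to laws with all $I_i$ finite.

Hence $\lambda$ is an infimum of nondecreasing affine functions, so it is concave, nondecreasing and upper semicontinuous. It is lower semicontinuous because, for each $t\in(0,1)$, all $w$ near $v$ satisfy $\lambda(w)\ge\lambda((1-t)v)\ge(1-t)\lambda(v)$. Testing (2) with $Y$ gives $J(v)\le\mathbb EL(Y)-\frac12\sum_iv_i$, so the maximum is attained.

(2) If all $I_i(\nu)\le1$, then $J(v)\le\int L\,d\nu$ for every $v$. Conversely, for $\gamma>0$ the function

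$$
J_\gamma(v)=J(v)+\gamma\sum_i\log v_i
$$

has a maximizer $v>0$. There $I_i(\psi_v^2)=1-\gamma/v_i<1$, and (4) gives $\int L\psi_v^2=J(v)+N\gamma\le J^*+N\gamma$.

(3) Near-minimizers for $\lambda_n(v)$ form a tight family. Any weak limit $\nu$ satisfies $\int L_k\,d\nu+\sum_iv_iI_i(\nu)\le\lim_n\lambda_n(v)$ for each $k$, by lower semicontinuity. Let $k\to\infty$. ∎

In a regular instance, testing (2) with a centered Gaussian of variance $4\kappa^2$ in every direction gives

$$
\lambda(v)\le2\kappa^2\sqrt d+\tfrac14\sum_iv_i. \tag{5}
$$

Put $V=4\kappa^2\sqrt d+4$. Since $J^*\ge0$, every maximizer satisfies $\sum_iv_i^*\le V$.

Let $W_1,\dots,W_N$ be independent Brownian motions, and let $B_t=\sum_i\sqrt{8v_i}\,a_iW_i(t)$. By the Feynman–Kac formula,

$$
u_t(z):=(e^{-tH_v}1)(z)=\mathbb E\exp\Big(-\int_0^tL(z+B_s)\,ds\Big).
$$

**Lemma 2 (Decay of $u_t$).** In a regular instance with $v>0$, the function $-\log u_t$ is convex and $\kappa t$-Lipschitz. For $t\ge1$,

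$$
e^{-t\lambda(v)}\le\|u_t\|_\infty\le(\kappa t)^d\|u_t\|_1\le(\kappa t)^d\,e^{-(t-1)\lambda(v)}\,e^\kappa(2\kappa\sqrt d)^d.
$$

*Proof.* Convexity follows from Prékopa's theorem [BL76], and the Lipschitz bound is immediate. For the first inequality, apply $e^{-tH_v}$ to $\psi_v\le\|\psi_v\|_\infty$. The second holds because the Lipschitz bound gives $\|u_t\|_1\ge\|u_t\|_\infty\int e^{-\kappa t|z|}dz$.

For the third, symmetry of the semigroup gives $\|u_t\|_1=\|u_{t/2}\|_2^2\le e^{-(t-1)\lambda(v)}\|u_1\|_1$. Jensen's inequality in the time variable gives $\|u_1\|_1\le\int e^{-L}\le e^\kappa(2\kappa\sqrt d)^d$. ∎

The next lemma is a form of Le Cam's local asymptotic normality; compare [DSZ21].

**Lemma 3 (Privacy of product noise).** Let $\nu$ have density $\psi^2$, with $I:=\max_iI_i(\nu)\le1$. Adding independent samples of $\nu$ to the columns of $AX$ is $(\varepsilon,\delta_\varepsilon(\sqrt I/\sigma)+o(1))$-private as $m\to\infty$. If $\psi>0$ and $|\partial_i\log\psi|\le K$ for all $i$, the $o(1)$ term is $O(K/\sqrt m)$.

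*Proof.* Passing to a neighbor shifts column $j$ by $t_ja_i$, where $|t_j|\le1/(\sigma\sqrt m)$. For independent $Z_j\sim\nu$, put

$$
Y_j=\frac{\psi(Z_j-t_ja_i)}{\psi(Z_j)}-1,\qquad \Lambda=2\sum_j\log(1+Y_j).
$$

The $\delta$ required by this pair of neighbors is $\mathbb E(1-e^{\varepsilon+\Lambda})_+$. The integrand is a bounded $1$-Lipschitz function of $\Lambda$, and the expectation equals $\delta_\varepsilon(\sqrt r)$ when $\Lambda\sim\mathcal N(-r/2,r)$.

Given a sequence of neighboring pairs, pass to a subsequence on which $i$ is fixed and $I_i\sum_jt_j^2\to r\le I/\sigma^2$. Under $\nu$, the function $g=-\partial_i\psi/\psi$ has mean $0$ and variance $I_i/4$. Translation of an $H^1$ function is differentiable in $L^2$. Hence, uniformly in $j$,

$$
\mathbb E\big(Y_j-t_jg(Z_j)\big)^2=o(1/m),\qquad \mathbb EY_j=-\tfrac12\|\psi(\cdot-t_ja_i)-\psi\|_2^2=-\tfrac18t_j^2I_i+o(1/m).
$$

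It follows that $\sum_jY_j$ converges in law to $\mathcal N(-r/8,r/4)$, while $\sum_jY_j^2\to r/4$ and $\max_j|Y_j|\to0$ in probability. Expanding the logarithm shows that $\Lambda$ converges in law to $\mathcal N(-r/2,r)$.

For the last claim we may assume that $\omega=K/\sqrt m$ is small. Then $|Y_j|=O(\omega)$ and $2\mathbb EY_j=-\mathbb EY_j^2$. Moreover $r:=4\sum_j\mathbb EY_j^2\le I/\sigma^2$. So $\Lambda$ has mean $-r/2+O(\omega)$ and variance $r(1+O(\omega))$. A sum of independent variables bounded by $O(\omega)$ is within $O(\omega)$, in Wasserstein-1 distance, of the Gaussian with the same mean and variance [CGS11]. ∎

### 2.2 The Scalar Case ($N=1$)

Two scalar calculations show what kind of inequality we need. First take $L(z)=|z|^p$ with $p\ge1$. Scaling in (2) gives $\lambda(v)=c_pv^{p/(p+2)}$ for a constant $c_p>0$. The nuclear norm argument of [Rus26] amounts to convexity of $\lambda$ in $\sqrt v$, and this fails for $p<2$. At $p=1$, convexity holds only in powers of $v$ up to $v^{1/3}$.

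Second, a mechanism may choose its noise level at random, and may even add no noise with small probability. We must show that this does not help. The next lemma says that if the signal-to-noise ratio $Q/\sigma$ is random and $\mathbb E\,\delta_\varepsilon(Q/\sigma)\le\delta$, then $\mathbb E\,Q^{-2/3}\ge1$.

**Lemma 4 (A tangent to the privacy curve).** There is $c=c(\varepsilon,\delta)>0$ such that

$$
\delta_\varepsilon(Q/\sigma)\ge\delta-c\,(Q^{-2/3}-1)\qquad\text{for all }Q>0.
$$

*Proof.* Differentiation gives $\delta_\varepsilon'(\mu)=\Phi'(\varepsilon/\mu-\mu/2)\le1/\sqrt{2\pi}$. Let $G(t)=\delta_\varepsilon(\mu)$ with $\mu=t^{-3/2}/\sigma$, so that $G(0+)=1$ and $G(1)=\delta$.

The function $-G'$ is a constant multiple of $\mu^{5/3}\Phi'(\varepsilon/\mu-\mu/2)$. The derivative of its logarithm with respect to $\log\mu$ is $\frac53+\varepsilon^2/\mu^2-\mu^2/4$. This is decreasing in $\mu$ and positive at $\mu=1/\sigma$. So for some $t_1<1$, the function $G$ is concave on $[0,t_1]$ and convex on $[t_1,\infty)$.

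Put $c=-G'(1)=\frac3{2\sigma}\delta_\varepsilon'(1/\sigma)$. The tangent $\delta-c(t-1)$ lies below $G$ on $[t_1,\infty)$. At $t=0$ its value is

$$
\delta+c\le\frac{5}{2\sigma\sqrt{2\pi}}<1.
$$

By concavity it also lies below $G$ on $[0,t_1]$. ∎

**Remark.** This is the only essential use of $\sigma\ge1$. The proof also works whenever $\sigma^{-2}\le2\varepsilon$ and $\delta+c\le1$.

### 2.3 The General Case

Powers of vectors and the product $\odot$ are taken entrywise.

**Theorem 1.** The function $s\mapsto\lambda(s^4)$ is convex on $\mathbb R_+^N$.

*Proof.* By Lemma 1 it suffices to treat regular instances and $s>0$. We express $\lambda$ as the cost of steering a Brownian motion, and then average two optimally steered paths. Averaging controlled diffusions is a technique of Borell [Bor00].

**Step 1: The energy as a control cost.** Let $b_i=\sqrt{8v_i}$. Consider a process

$$
dZ_t=\sum_ib_ia_i\big(dW_i(t)+\xi_i(t)\,dt\big), \tag{6}
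$$

with $\xi$ progressively measurable and initial data independent of $W$. The Boué–Dupuis formula [BD98] implies that

$$
-\log\mathbb Ee^{-F(W)}\le\mathbb E\Big[F\Big(W+\int_0^\cdot\xi\Big)+\frac12\int_0^t|\xi|^2\Big]
$$

for bounded measurable path functionals $F$. By monotone convergence the same holds for nonnegative $F$. Conditioning on the initial data, we obtain

$$
-\log\|u_t\|_\infty\le\int_0^t\mathbb E\Big[L(Z_s)+\tfrac12|\xi(s)|^2\Big]ds. \tag{7}
$$

By Lemma 2, the left side is $t\lambda(v)+o(t)$.

Now take the feedback $\xi_i=b_i\,\partial_i\log\psi_v(Z_t)$. The drift is locally Lipschitz and $\log\psi_v$ is concave, so (6) has a unique strong solution for all time. This diffusion is reversible with respect to $\psi_v^2$. Started from that law it satisfies, at every time,

$$
\mathbb EL(Z_t)=\lambda(v)-\sum_i\phi_i(v),\qquad \tfrac12\mathbb E\,\xi_i^2=4v_i\int(\partial_i\psi_v)^2=\phi_i(v). \tag{8}
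$$

Thus the control cost in direction $i$ is itself a derivative of $\lambda$.

**Step 2: Averaging two optimal paths.** Fix $\theta\in(-1,1)^N$ and let $v_i^\pm=(1\pm\theta_i)^2v_i$. Let $Z^\pm$ be the stationary diffusions of Step 1 for $v^\pm$, driven by the *same* $W$, with controls $\xi^\pm$. Their average $Z=\frac12(Z^++Z^-)$ solves (6) for the weights $v$, with

$$
\xi_i=\frac{1+\theta_i}2\,\xi_i^++\frac{1-\theta_i}2\,\xi_i^-.
$$

Apply (7) to $Z$. Bound $L(Z_t)$ and each $\xi_i^2$ by convexity, substitute (8), divide by $t$ and let $t\to\infty$. The result is

$$
\lambda(v)\le\frac{\lambda(v^+)+\lambda(v^-)}2+\frac12\sum_i\theta_i\big(\phi_i(v^+)-\phi_i(v^-)\big). \tag{9}
$$

**Step 3: Expansion to second order.** Let $f(y)=\lambda(e^y)$, so that $\nabla f=\phi$. We have $\log v^\pm=\log v\pm2\theta-\theta^2+O(|\theta|^3)$. Expanding the two terms on the right of (9) gives

$$
0\le\Big(2\theta^\top\nabla^2f\,\theta-\sum_i\phi_i\theta_i^2\Big)+2\theta^\top\nabla^2f\,\theta+O(|\theta|^3).
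$$

Hence $4\nabla^2f\succeq D_\phi$. The Hessian of $\lambda(s^4)=f(4\log s)$ is $4D_s^{-1}(4\nabla^2f-D_\phi)D_s^{-1}$, which is therefore positive semidefinite. ∎

We use Theorem 1 through its tangent planes. For $x\in\mathbb R_+^N$, any $v>0$, and any maximizer $v^*$ of $J$,

$$
\lambda(x\odot v)\ge\lambda(v)+4\sum_i\phi_i(v)\,(x_i^{1/4}-1), \tag{10}
$$

$$
\lambda(x\odot v^*)\ge\lambda(v^*)+4\sum_iv_i^*\,(x_i^{1/4}-1). \tag{11}
$$

Inequality (11) holds even if $v^*$ has zero entries. The convex function $s\mapsto\lambda(s^4\odot v^*)$ lies below $J^*+\sum_iv_i^*s_i^4$ and touches it at the interior point $s=\mathbf 1$. Its subgradient there is therefore $4v^*$.

**Remark.** Take $L=n\operatorname{dist}(\cdot,\Omega)$ for a convex body $\Omega$, and let $n\to\infty$. Then Theorem 1 says that the first Dirichlet eigenvalue of $D_s^{-2}\Omega$ is convex in $s$. This strengthens the log-convexity under diagonal deformations proved by Faifman and Polterovich [FP26], which for symmetric bodies follows from the Gaussian B-theorem [CFM04].

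Write $\mathrm{KL}(w\|v)=\sum_i\big(w_i\log(w_i/v_i)-w_i+v_i\big)$, which is nonnegative.

**Theorem 2.** From any $v^{(0)}>0$, the iterates (3) converge to a maximizer of $J$, and the values $J(v^{(k)})$ are nondecreasing. For every maximizer $v^*$,

$$
J^*-J(v^{(k)})\le\frac{\mathrm{KL}(v^*\|v^{(0)})}{k+1}.
$$

*Proof.* **Step 1: Ascent.** Since $4(x^{1/4}-1)\ge\log x$, inequality (10) gives the separable minorizer

$$
J(w)\ge J(v)+\sum_i\Big(\phi_i(v)\log\frac{w_i}{v_i}-w_i+v_i\Big). \tag{12}
$$

The right side is maximized at $w=\phi(v)$. Thus $J(\phi(v))-J(v)\ge\mathrm{KL}(\phi(v)\|v)\ge0$.

**Step 2: The rate.** Let $x_i=v_i/\phi_i(v)=1/I_i(\psi_v^2)$. Bound $\lambda(x\odot v^*)$ from below by (11), and from above by testing (2) with $\psi_v^2$:

$$
\lambda(v^*)+\sum_iv_i^*\log x_i\le\lambda(x\odot v^*)\le\lambda(v)-\sum_i\phi_i(v)+\sum_iv_i^*.
$$

Rearranged, this says

$$
J^*-J(v)\le\mathrm{KL}(v^*\|v)-\mathrm{KL}(v^*\|\phi(v)).
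$$

Summing along the iterates, as in Arimoto's analysis of channel capacity [Ari72], and using Step 1 gives the rate.

**Step 3: Convergence.** By Step 2, $\mathrm{KL}(v^*\|v^{(k)})$ is nonincreasing for every maximizer $v^*$. So the iterates are bounded and have a limit point $\bar v$, which is a maximizer by continuity. The monotone sequence $\mathrm{KL}(\bar v\|v^{(k)})$ tends to zero along a subsequence, and hence along the whole sequence. ∎

**Remark.** If $L$ is positively homogeneous of degree $p$, then $\lambda$ and $\phi$ are homogeneous of degree $p/(p+2)$, and $\sum_iv_i^*=pJ^*/2$. From a uniform start, the best rescaling of $v^{(k)}$ then has relative gap at most $p\log N/(2k+2)$. No condition number appears.

The longer step $v_i\leftarrow\phi_i(v)^2/v_i$ of [Rus26] does not remain monotone in this generality. For $N=1$ and $L=|z|$ it sends $v$ to a multiple of $v^{-1/3}$, which decreases $J$ when $v$ is small.

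### 2.4 Optimality Among All Private Mechanisms

**Theorem 3.** For every workload and loss, $\lim_{m\to\infty}\mathrm{opt}_m=J^*$. In a regular instance there is $m_0=\mathrm{poly}$ such that $\mathrm{opt}_m\ge J^*-\eta$ for all $m\ge m_0$.

*Proof.* Lemmas 1(2) and 3 give $\limsup_m\mathrm{opt}_m\le J^*$. It remains to prove the lower bound for regular instances. The general case then follows from $L\ge L_n$ and Lemma 1(3), applied at $v^*$.

The proof is a correlation attack in the style of [DSS+15, CWZ23]. Our attacker first inspects the released errors and then chooses the statistic with which to attack them. Fix a maximizer $v^*$ and put

$$
\alpha=\frac{\eta}{3+9V/c},\qquad V'=V\alpha^{-8/3}+1,
$$

with $c$ from Lemma 4.

**Step 1: Reduction to additive noise.** We average over datasets, as in [BDKT12]. Let $\mathcal M$ be private, let $X$ be uniform on $m^{-1/2}\{1,\dots,m^2\}^{N\times m}$, and put $Z=\mathcal M(X)-AX$.

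For $s\in\{\pm1\}^m$, the laws of $X$ and $X-e_is^\top/\sqrt m$ are within $1/m$ in total variation. Hence, for every $i$ and every event $S$,

$$
\Pr\Big[Z+\frac{a_is^\top}{\sigma\sqrt m}\in S\Big]\le e^\varepsilon\Pr[Z\in S]+\delta+\frac1m. \tag{13}
$$

By averaging, (13) also holds when $s$ is uniformly random and $S$ is a randomized test that knows $s$.

For $y\in\mathbb R^{d\times m}$, write $\langle f\rangle_y=\frac1m\sum_jf(y_j)$. It suffices to show that $\mathbb E\langle L\rangle_Z\ge J^*-\eta$.

**Step 2: A family of statistics.** We claim that there is $K=\mathrm{poly}$ with the following property. For each $w\in(0,V']^N$ there are smooth functions $h_{w,1},\dots,h_{w,N}$ with $|h_{w,i}|\le K$, $0\le\partial_ih_{w,i}\le K$ and $|\partial_i^2h_{w,i}|\le K$, such that

$$
L+\sum_iw_i\big(2\partial_ih_{w,i}-h_{w,i}^2\big)\ge\lambda(w)-\alpha\qquad\text{on all of }\mathbb R^d. \tag{14}
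$$

To see this, form $u_t$ with the weights $w$ and let $U_t=-\log u_t$. Then $U_0=0$ and

$$
\frac{\partial U_t}{\partial t}=L+4\sum_iw_i\big(\partial_i^2U_t-(\partial_iU_t)^2\big).
$$

By Lemma 2 and (5), some $T=\mathrm{poly}$ gives $U_T/T\ge\lambda(w)-\alpha/2$ everywhere.

Average the equation over $t\in[0,T]$, and convolve it with an isotropic Gaussian of standard deviation $\alpha/(2\kappa\sqrt d)$ in each coordinate. This raises $L$ by at most $\alpha/2$. Let $\bar U$ be the corresponding average of $U_t$. By Jensen's inequality, $(\partial_i\bar U)^2$ is at most the average of $(\partial_iU_t)^2$. So (14) holds with $h_{w,i}=2\partial_i\bar U$. The derivative bounds hold because $\bar U$ is a Gaussian smoothing of a convex $\kappa T$-Lipschitz function.

Now set

$$
\beta=\frac{\alpha}{NV'},\qquad \gamma=\frac{\alpha}{N(1+K/\sqrt\beta)^2}.
$$

Let $\mathcal H_i$ consist of the $h_{w,i}$ with $w$ in the grid $(\gamma\mathbb Z\cap(0,V'])^N$, so that $\log|\mathcal H_i|=\mathrm{poly}$. For $h\in\mathcal H_i$ define

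$$
q_h(y)=\frac{\langle\partial_ih\rangle_y}{\sqrt{\langle h^2\rangle_y+\beta}},\qquad Q_i(y)=\alpha+\max_{h\in\mathcal H_i}q_h(y).
$$

Then $\alpha\le Q_i\le1+K/\sqrt\beta$, and completing the square gives

$$
\langle2\partial_ih-h^2\rangle_y\le Q_i(y)^2+\beta. \tag{15}
$$

**Step 3: Privacy limits $Q_i$.** Fix $i$. Given $y$ and $s$, the attacker proceeds as follows.

1. Draw $h\in\mathcal H_i$ with probability proportional to $e^{\rho q_h(y)}$, where $\rho=\alpha^{-1}\log(2|\mathcal H_i|)$.
2. Set $\mu_h(y)=(q_h(y)+\alpha)/\sigma$, and draw a standard normal $g$.
3. Answer "shifted" if
$$
\frac1{\sqrt m}\sum_js_jh(y_j)+\sqrt\beta\,g>\Big(\frac\varepsilon{\mu_h(y)}+\frac{\mu_h(y)}2\Big)\sqrt{\langle h^2\rangle_y+\beta}. \tag{16}
$$

Condition on $Z$, and write $\mu_h=\mu_h(Z)$. If $y=Z$, then $h$ is independent of $s$, and the left side of (16) has variance $\langle h^2\rangle_Z+\beta$. By the Berry–Esseen theorem, the attacker answers "shifted" with probability

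$$
\mathbb E_h\,\Phi(-\mu_h/2-\varepsilon/\mu_h)\pm\mathrm{poly}/\sqrt m.
$$

Suppose instead that $y=Z+a_is^\top/(\sigma\sqrt m)$. For every $s$ and $h$, both $q_h$ and the right side of (16) differ from their values at $Z$ by at most $\mathrm{poly}/\sqrt m$. In particular, up to $\mathrm{poly}/\sqrt m$ in total variation, $h$ has the same law as before and is independent of $s$. By Taylor's theorem, the left side of (16) increases by $\langle\partial_ih\rangle_Z/\sigma\pm\mathrm{poly}/\sqrt m$. The probability of "shifted" is now

$$
\mathbb E_h\,\Phi(\mu_h/2-\varepsilon/\mu_h-\alpha/\sigma)\pm\mathrm{poly}/\sqrt m.
$$

The exponential weights ensure that $\mathbb E_hq_h\ge\max_hq_h-\alpha$. Both $\Phi$ and $\delta_\varepsilon$ are $1$-Lipschitz. So (13) gives, for $m\ge m_0=\mathrm{poly}$,

$$
\mathbb E\,\delta_\varepsilon\big(Q_i(Z)/\sigma\big)\le\delta+2\alpha+\mathrm{poly}/\sqrt m\le\delta+3\alpha.
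$$

By Lemma 4,

$$
\mathbb E\,Q_i(Z)^{-2/3}\ge1-3\alpha/c. \tag{17}
$$

**Step 4: Limited $Q_i$ forces loss.** Fix a value of $Z$ and write $Q_i=Q_i(Z)$. Let $\tilde w_i=v_i^*Q_i^{-8/3}$, and let $w$ be the grid point with $\tilde w_i<w_i\le\tilde w_i+\gamma$. Average (14) over the columns of $Z$, and use (15) and the choices of $\beta$ and $\gamma$:

$$
\langle L\rangle_Z\ge\lambda(w)-\alpha-\sum_iw_i(Q_i^2+\beta)\ge\lambda(\tilde w)-\sum_iv_i^*Q_i^{-2/3}-3\alpha.
$$

By (11), $\lambda(\tilde w)\ge J^*+\sum_iv_i^*(4Q_i^{-2/3}-3)$. Therefore

$$
\langle L\rangle_Z\ge J^*+3\sum_iv_i^*\big(Q_i^{-2/3}-1\big)-3\alpha.
$$

Taking expectations and using (17) gives $\mathbb E\langle L\rangle_Z\ge J^*-9V\alpha/c-3\alpha=J^*-\eta$. ∎

**When is the Gaussian matrix mechanism optimal?** Theorem 3 answers this for every workload.

**Corollary 1.** The best Gaussian matrix mechanism has loss $J^*$ if and only if $L$ is quadratic.

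*Proof.* Gaussian noise $\nu$ is private exactly when all $I_i(\nu)\le1$. If $L$ is quadratic, the ground states are Gaussian, and Lemma 1(2) applies.

Conversely, suppose the infimum over Gaussians is $J^*$. By tightness and lower semicontinuity it is attained, say by the density $\psi^2$. Then $\int L\psi^2+\sum_iv_i^*I_i(\psi^2)\le\lambda(v^*)$, so $\psi^2$ is a minimizer in (2) at $v^*$. The Euler–Lagrange equation reads $L=\lambda(v^*)+4\sum_iv_i^*\partial_i^2\psi/\psi$. For Gaussian $\psi$, the right side is a quadratic polynomial. ∎

For quadratic losses the conclusion extends to the Euclidean clipping used in private learning. Gaussian noise remains private under that larger neighbor relation, and the lower bound still applies.

Theorem 3 also gives a sharp constant for bounded-error release of $m$ counting queries, whose order of growth was found in [DK22] (see also [GKM21]).

**Corollary 2.** The least error that a private mechanism can guarantee with probability one, simultaneously on $m$ queries of sensitivity one, is $(\pi\sigma+o(1))\sqrt m$.

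*Proof.* Take $A=(1)$ and rescale by $\sqrt m$. By Wirtinger's inequality, a law on $[-R,R]$ has $I_1\ge(\pi\sigma/R)^2$, with equality for the density $R^{-1}\cos^2(\pi z/2R)$. For $R>\pi\sigma$, Lemma 3 supplies a mechanism.

For $R<\pi\sigma$, take $L=\operatorname{dist}(\cdot,[-R,R])$. If $J^*$ were zero, Lemma 1(2) and tightness would give a law on $[-R,R]$ with $I_1\le1$. So $J^*>0$, and Theorem 3 rules out error $R\sqrt m$ for large $m$. ∎

### 2.5 Reaching the Optimum in Polynomial Time

Evaluating $\phi$ means solving an eigenvalue problem in $d$ dimensions. Because $L$ is convex, we can do this by integrating a log-concave function over discretized paths. We count real arithmetic operations and evaluations of $L$.

We use the following result of Lovász and Vempala [LV06]. Suppose a log-concave function on $\mathbb R^n$ is given by an evaluation oracle, together with a maximizer. Then it can be integrated to relative error $\beta$, and sampled to total variation error $\beta$, in randomized time polynomial in $n$, $1/\beta$ and its roundness. Here roundness is the ratio of its root mean square radius to the inradius of its level set of mass $1/8$.

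**Theorem 4.** In a regular instance there is $m_1=\mathrm{poly}$ such that, for all $m\ge m_1$, an $(\varepsilon,\delta)$-private mechanism with loss at most $J^*+\eta$ can be constructed and run in time polynomial in $N,\kappa,1/\eta$ and $m$. For $m\ge\max(m_0,m_1)$, its loss is at most $\mathrm{opt}_m+2\eta$.

*Proof.* The auxiliary parameters $\beta,\gamma,T$ are chosen afresh in this proof.

**Step 1: Evaluating $\lambda$ and sampling.** Let $v>0$ with $\sum_iv_i\le2V$, and let $\nu_{v,T}$ have density proportional to $u_T^2$. Put $\zeta(t)=\|u_t\|_1=\|u_{t/2}\|_2^2$. By Lemma 2, $-\frac1{2T}\log\zeta(2T)$ is within $\mathrm{poly}\cdot\log(2T)/T$ of $\lambda(v)$. By the spectral theorem $\log\zeta$ is convex, so

$$
\int L\,d\nu_{v,T}+\sum_iv_iI_i(\nu_{v,T})=-(\log\zeta)'(2T)\le\frac1T\log\frac{\zeta(T)}{\zeta(2T)}\le\lambda(v)+\mathrm{poly}\cdot\frac{\log(2T)}T. \tag{18}
$$

Extend $B$ to a two-sided Brownian motion and put $S=\int_{-T}^TL(z+B_t)\,dt$. The measure $e^{-S}\,dz\,d\mathbb P$ has mass $\zeta(2T)$, and its normalized $z$-marginal is $\nu_{v,T}$.

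Replace $S$ by its Riemann sum $S_\tau$ of mesh $\tau$. Then $|S-S_\tau|\le\Delta$, where $\Delta$ is $2T\kappa$ times the largest oscillation of $B$ on a mesh interval. For each path, Jensen's inequality bounds both $\int e^{-S}dz$ and $\int e^{-S_\tau}dz$ by $\int e^{-L}$. Hence, for $\beta\in(0,1)$,

$$
\int\mathbb E\,|e^{-S}-e^{-S_\tau}|\,dz\le(e^\beta-1)\,\zeta(2T)+2\Pr[\Delta>\beta]\int e^{-L}.
$$

By Gaussian tail bounds and Lemma 2, this is at most $3\beta\,\zeta(2T)$ for some $1/\tau$ polynomial in $N,\kappa,T,1/\beta$.

In terms of $x=(z,g)$, where $g$ lists the standardized increments of $W$, the discretized density is proportional to $\exp(-S_\tau-|g|^2/2)$. It is log-concave and maximal at the origin. The function $S_\tau+|g|^2/2$ lies between $|x|/P-P$ and $P(|x|+|x|^2)$ for a polynomially bounded $P$, so the roundness is polynomial. By [LV06] we can therefore evaluate $\lambda(v)$, and sample $\nu_{v,T}$, to any inverse polynomial accuracy.

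**Step 2: Evaluating $\phi$.** Let $\sum_iv_i\le V$, so that $\sum_i\phi_i(v)\le V$ by (4) and (5). For $|h|\le1/2$, inequality (10) and concavity give

$$
(h-h^2)\,\phi_i(v)\le\lambda(v+hv_ie_i)-\lambda(v)\le h\,\phi_i(v).
$$

So finite differences evaluate $\phi$ to any inverse polynomial accuracy.

The same inequality controls the Fisher information of approximate ground states, with no need for a spectral gap. Suppose $\nu$ comes within $\beta\le1/4$ of the infimum in (2). Then the middle expression above is at most $\beta+hv_iI_i(\nu)$. Taking $h=\pm\sqrt\beta$ gives

$$
|v_iI_i(\nu)-\phi_i(v)|\le(1+V)\sqrt\beta. \tag{19}
$$

**Step 3: The iteration.** Let $\gamma=\eta/(4N)$ and start at $v=\gamma\mathbf 1$. Repeatedly compute $w=\hat\phi+\gamma\mathbf 1$, where $\hat\phi\ge0$ estimates $\phi(v)$ to within $\beta'\le\gamma/8$ in each entry. Stop if $\|w-v\|_\infty\le\gamma/4$, and otherwise replace $v$ by $w$. By (4) and (5), all iterates satisfy $v_i\ge\gamma$ and $\sum_iv_i\le V$.

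Write $p=\phi(v)+\gamma\mathbf 1$. At a step that does not stop, $\|p-v\|_\infty\ge\gamma/8$. Then (12) gives

$$
J_\gamma(w)-J_\gamma(v)\ge\mathrm{KL}(p\|v)-\mathrm{KL}(p\|w)\ge\frac{\gamma^2}{128V}-\frac{N\beta'^2}\gamma\ge\frac{\gamma^2}{200V},
$$

for a suitable $\beta'=1/\mathrm{poly}$. Since $|J_\gamma|\le\mathrm{poly}$ on the region visited, the iteration stops after $\mathrm{poly}$ steps. At that point $\|p-v\|_\infty\le3\gamma/8$.

Take $\nu=\nu_{v,T}$. Choose $T=\mathrm{poly}$ so that the error in (18) is at most $\eta/8$ and the right side of (19) is at most $\gamma/8$. Then $\gamma/2\le v_i(1-I_i(\nu))\le3\gamma/2$ for every $i$. It follows that

$$
I_i(\nu)\le1-\frac\gamma{2V},\qquad \int L\,d\nu\le J(v)+\frac\eta8+\frac{3N\gamma}2\le J^*+\frac\eta2.
$$

**Step 4: The mechanism.** Add independent samples of $\nu$ to the columns of $AX$. By Lemma 2, $|\partial_i\log u_T|\le\kappa^2T$. Lemma 3 then shows that, with exact samples, the mechanism is $(\varepsilon,\ \delta-1/\mathrm{poly}+\mathrm{poly}/\sqrt m)$-private.

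In the implementation, repeat the estimates of Step 3 so that their total failure probability is at most $m^{-3}$. Draw each sample with total variation error at most $m^{-3}$, and replace by $0$ any sample of length more than $m^2$. None of this depends on the data. It increases the privacy parameter $\delta$ and the loss by at most $\mathrm{poly}/m$ each. Both claimed bounds thus hold for $m\ge m_1=\mathrm{poly}$. The last statement of the theorem follows from Theorem 3. ∎

## 3 Conclusion

The potential (1) was introduced to select a Gaussian covariance. Read as a ground state energy, it gives the optimal loss of private linear query release for every coercive convex loss, including the constant, and the original multiplicative update still computes it.

The results have limits. They concern many attributes, each individually bounded, and the worst case over datasets of unrestricted size. Under Euclidean clipping the lower bound remains valid, but we have matched it only for quadratic losses. We have not optimized the polynomials in Theorems 3 and 4. Finally, the largest exponent $t$ for which $\lambda$ is always convex in $v^t$ lies between $1/4$ and $1/3$, and we do not know its value.

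## References

[AAC+23] W. Alghamdi, S. Asoodeh, F. P. Calmon, et al. Schrödinger mechanisms: optimal differential privacy mechanisms for small sensitivity. *ISIT*, 2023.

[Ari72] S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory* 18, 1972.

[BD98] M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26, 1998.

[BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

[BL76] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[Bor00] C. Borell. Diffusion equations and geometric inequalities. *Potential Anal.* 12, 2000.

[BRT23] S. Brahmachari, R. Rubboli and M. Tomamichel. A fixed-point algorithm for matrix projections with applications in quantum information. arXiv:2312.14615.

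[BW18] B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.

[CFM04] D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 2004.

[CGS11] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[CWZ23] T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

[DK22] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. *COLT*, 2022.

[DMR+22] S. Denisov, H. B. McMahan, K. Rush, A. Smith and A. Guha Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.

[DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

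[DSZ21] J. Dong, W. J. Su and L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.

[ENU20] A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[FP26] D. Faifman and I. Polterovich. The Faber–Krahn position of convex bodies and Gaussian measures. Preprint, 2026.

[FS19] F. Farokhi and H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. *Automatica* 99, 2019.

[GKM21] B. Ghazi, R. Kumar and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. *COLT*, 2021.

[LMH+15] C. Li, G. Miklau, M. Hay, A. McGregor and V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. *VLDB J.* 24, 2015.

[LV06] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

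[NT24] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

[RS78] M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press, 1978.

[Rus26] K. Rush. Global convergence of multiplicative updates for the matrix mechanism: a collaborative proof with Gemini 3. arXiv:2603.19465.

[Zha22] R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198.
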